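# The Price of Tractability in Latent Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model (LFM) explains each observation as the sum of a subset of $K$ unknown vectors. For arbitrary bounded data in dimension $D$, the Latent Feature Lasso of (Yen et al., 2017) comes within $\epsilon$ of the best $K$-feature risk in polynomial time. It uses $O(K/\epsilon)$ features and $\tilde O(DK/\epsilon^3)$ samples, and it needs a strong convexity condition. We obtain the same guarantee with $O(K\log(1/\epsilon))$ features and $O((K/\epsilon)\log(1/\epsilon))$ samples, assuming only bounded data. We then show that the logarithmic overhead in features is the price of tractability. Efficient statistical query learners need $\Omega(K\log(1/\epsilon))$ features even on noiseless data. Polynomial-time factorization algorithms need as many on general data, unless sparse noisy linear equations are easy. Our sample size is optimal up to a factor $O(\log\log(1/\epsilon))$ among all estimators with $O(K\log(1/\epsilon))$ features.

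## 1. Introduction

Many kinds of data are assembled from parts: an image contains several objects, and a customer has several interests. The latent feature model (Griffiths & Ghahramani, 2005) describes such data by a dictionary of $K$ features, together with a binary vector for each observation that selects the features to be added up. A dictionary of size $K$ thus generates $2^K$ patterns. This makes the model compact, and it also makes estimation a hard combinatorial problem.

Most guarantees for LFMs concern data generated by the model. The spectral method of (Tung & Smola, 2014) needs the law of the binary vectors. The algorithm of (Slawski et al., 2013) recovers an identifiable noiseless factorization in time exponential in $K$, and (Kueng & Tropp, 2019) give a tractable exact factorization under a deterministic condition. For binary input matrices, (Velingker et al., 2023) give bicriteria approximations in time exponential in the rank. The dimension-free bounds of (Maurer & Pontil, 2010) hold for general bounded data, but they leave open how to minimize the empirical risk.

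To our knowledge, the best published polynomial-time risk bound for LFMs on general bounded data is Theorem 3 of (Yen et al., 2017). It competes with the best dictionary of $K$ features and Frobenius norm at most $R$. For excess risk $\epsilon$ with probability $1-\rho$, it uses
$$O\Big(\frac{\gamma K}{\beta\epsilon}\Big)\ \text{features}\qquad\text{and}\qquad O\Big(\frac{DK}{\epsilon^3}\log\frac{RK}{\epsilon\rho}\Big)\ \text{samples}.$$
Here $\gamma$ and $\beta$ are smoothness and restricted strong convexity parameters, treated as constants in the sample bound. Exhaustive search needs only $K$ features, so one may ask how many additional features tractability really costs.

Classical tools already suggest that $K/\epsilon$ is too many. Transform coding (Huang & Schultheiss, 1963) projects onto principal components and rounds the coordinates, which corresponds to $O(K\log(K/\epsilon))$ binary features. Kashin representations (Kashin, 1977; Lyubarskii & Vershynin, 2010) remove the $K$ inside the logarithm at the cost of a constant redundancy factor. The standard analysis of PCA then asks for $O(K/\epsilon^2)$ samples, and faster rates are known under spectral or distributional conditions (Blanchard et al., 2007; Reiß & Wahl, 2020). Our estimator builds on these ideas. They do not say whether $O(K)$ features might suffice.

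In this work, we determine the order of the overhead. We give a polynomial-time estimator with close to $\frac K2\log_2(1/\epsilon)$ features and a sample size that is linear in $K$, nearly linear in $1/\epsilon$, and independent of $D$. We prove that efficient statistical query learners need $\frac K4\log_2(1/\epsilon)-5K$ features. A bound of the same order holds for all polynomial-time factorization algorithms under a standard cryptographic conjecture. Finally, we prove a nearly matching lower bound on the sample size. The exact leading constant in the number of features remains open.

## 2. Problem Setup

Let $x\in\mathbb R^D$ be a random vector with $\|x\|\le1$. We observe $N$ independent copies, collected as the rows of $X\in\mathbb R^{N\times D}$. A *dictionary* with $k$ features is a matrix $W\in\mathbb R^{k\times D}$. Its risk, and the best risk with $K$ features, are
$$r(W):=E\Big[\min_{z\in\{0,1\}^k}\tfrac12\|x-W^Tz\|^2\Big],\qquad r_K^*:=\inf_{W\in\mathbb R^{K\times D}}r(W).\tag{1}$$
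The infimum carries no norm constraint. We seek a dictionary $\hat W$ with few features and $r(\hat W)\le r_K^*+\epsilon$. Since the minimization over $z$ is itself difficult, we also want an efficient *encoder* $x\mapsto z$ that attains the bound.

Let $\Sigma=E[xx^T]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\hat\Sigma=X^TX/N$. The subset sums of $K$ features lie in a subspace of dimension at most $K$, so
$$r_K^*\ \ge\ \tfrac12\sum_{i>K}\lambda_i.\tag{2}$$

Throughout, $\epsilon,\rho\in(0,1/2]$ and
$$b:=\log_2(1/\epsilon).$$
The symbols $C,C_0,C_1$ denote absolute constants, which we do not optimize. In our upper bounds we count arithmetic operations, and treat eigendecomposition and linear programming as polynomial-time primitives.

## 3. Latent Feature Quantization

By (2), it is enough to find a good subspace and cover its unit ball by subset sums. In dimension $m$, rounding coordinates in $[-1,1]$ wastes about $\frac m2\log_2m$ features, because a typical coordinate has size only $1/\sqrt m$. We therefore spend $O(m)$ *coarse* features on moving any point of the ball into a cube of side $O(1/\sqrt m)$. *Fine* features then give binary expansions inside that cube, with no redundancy.

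Let $S\in\{-1,1\}^{256m\times m}$, with rows $S_i$, satisfy the Kashin-type condition
$$\|Sv\|_1\ge16m\|v\|\qquad\text{for all }v\in\mathbb R^m.\tag{3}$$
Let $C_0\ge1$ be the constant in (5) below, and set
$$\kappa=\frac{C_0}{16\sqrt m},\qquad \ell_0=\lceil b/2+\log_2C_0\rceil.$$
The dictionary $B$ in $\mathbb R^m$ consists of:

- the coarse features $S_i/(8m)$, for $i\le256m$;
- the offset $-S^T\mathbf 1/(16m)-\kappa\mathbf 1$;
- the fine features $2\kappa\,2^{-l}e_j$, for $j\le m$ and $1\le l\le\ell_0$.

The *Latent Feature Quantization* estimator places $B$ in the leading eigenspace of $\hat\Sigma$ of dimension $K+s$. The $s$ spare directions reduce the sample size. Sampling error can make us miss a good direction only when comparable directions compete with it, and in that case the spare directions recover the loss.

## 4. Algorithm

**Algorithm 1** Latent Feature Quantization

0. Input: $X$, $K$, an integer $s\in[1,K]$, $\epsilon$ and $\rho$. Set $m=\min\{K+s,D\}$.
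1. Let the columns of $U\in\mathbb R^{D\times m}$ be orthonormal leading eigenvectors of $\hat\Sigma$.
2. Draw $S$ uniformly at random. If $e^{-2m}>\rho/2$, test (3) and redraw until it holds.
3. Form $B$ and output $\hat W=BU^T$.

The test in step 2 is needed only for small $m$, where it can be done by enumeration. Condition (3) holds exactly when $S$ has rank $m$ and every vertex of $\{v:\|Sv\|_1\le1\}$ has norm at most $1/(16m)$. Each vertex spans the null space of $m-1$ linearly independent rows. When $e^{-2m}>\rho/2$, there are at most $(256e)^m\le(2/\rho)^4$ sets of rows to examine.

### 4.1. Encoding by Discrepancy Rounding

To encode $x$, set $v=U^Tx$. First solve the linear program
$$S^Ty=16m\,v,\qquad y\in[-1,1]^{256m}.\tag{4}$$
Next round $y$ to $\sigma\in\{-1,1\}^{256m}$ so that
$$\|S^T(y-\sigma)\|_\infty\le C_0\sqrt m.\tag{5}$$
This is a form of the discrepancy theorem of (Spencer, 1985), made algorithmic by (Bansal, 2010) and (Lovett & Meka, 2015). Section 6.2 gives the details.

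Switch on the offset and the coarse features with $\sigma_i=1$. The remainder of $v$ is
$$\frac{S^T(y-\sigma)}{16m}+\kappa\mathbf 1\ \in\ [0,2\kappa]^m.\tag{6}$$
Finally, use the fine features to represent each coordinate of (6) within $2\kappa2^{-\ell_0}$.

## 5. Analysis

All proofs are in the Appendix.

### 5.1. Approximation Analysis

We begin with the covering property of $B$, which does not involve the data.

**Theorem 1.** *A uniformly random $S$ satisfies (3) with probability at least $1-e^{-2m}$. The dictionary $B$ has at most $\frac m2\log_2(1/\epsilon)+C_1m$ features. If (3) holds, then for every $\|v\|\le1$ the encoder returns a binary $z$ with $\|v-B^Tz\|^2\le\epsilon$, in expected time polynomial in $m$ and $\log(1/\epsilon)$.*

### 5.2. Risk Analysis

The next theorem is our improvement of Theorem 3 of (Yen et al., 2017).

**Theorem 2.** *Let $x$ have any distribution on the unit ball of $\mathbb R^D$, let $1\le s\le K$, and suppose*
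$$N\ \ge\ C\,\frac{K^2}{s\,\epsilon}\,\ln\frac1{\epsilon\rho}.$$
*Algorithm 1 runs in expected time polynomial in $N$, $D$ and $1/\rho$, and outputs*
$$\hat K\ \le\ \frac{K+s}2\log_2\frac1\epsilon+2C_1K$$
*features. With probability at least $1-\rho$,*
$$r(\hat W)\ \le\ \tfrac12\sum_{i>K}\lambda_i+\epsilon\ \le\ r_K^*+\epsilon,$$
*and the codes computed by the encoder of Section 4.1 attain this bound.*

Taking $s=K$ gives $K\log_2(1/\epsilon)+O(K)$ features from $O(\frac K\epsilon\log\frac1{\epsilon\rho})$ samples. The overhead in features falls from $1/\epsilon$ to $\log(1/\epsilon)$, and the sample size falls by a factor of order at least $D/\epsilon^2$. The parameters $R$, $\beta$ and $\gamma$ disappear. For large $K$, taking $s$ to be a small fixed fraction of $K$ brings the leading constant arbitrarily close to $1/2$ and keeps the order of $N$.

### 5.3. Lower Bounds on the Number of Features

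A dictionary with $K$ features and risk at most $r_K^*+\epsilon$ always exists. Our lower bounds on the number of features therefore restrict the learner.

A *statistical query* (SQ) algorithm (Kearns, 1998) adaptively submits functions $\phi:\mathbb R^D\to[-1,1]$. For each, it receives an arbitrary value within a tolerance $\tau$ of $E[\phi(x)]$. Its computation is otherwise unlimited. The model covers moment methods, as well as gradient and EM iterations based on averages of bounded functions.

Our estimator fits this model with no spare directions. Estimate the entries of $\Sigma$ with tolerance $\tau=\epsilon/(D\sqrt{2K})$, and call the symmetric result $\hat\Sigma$. The leading rank-$K$ projectors $P$ of $\Sigma$ and $\hat P$ of $\hat\Sigma$ satisfy
$$\operatorname{tr}\Sigma(P-\hat P)\le\operatorname{tr}\big[(\Sigma-\hat\Sigma)(P-\hat P)\big]\le D\tau\sqrt{2K}=\epsilon.$$
With Theorem 1, this gives excess risk $\epsilon$ from $D^2$ queries and $\frac K2\log_2(1/\epsilon)+O(K)$ features. The following unconditional bound matches the leading term within a factor of two.

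**Theorem 3.** *Suppose $w:=\lfloor K/(2^{15}b^6)\rfloor\ge1$. Consider a randomized SQ algorithm that makes at most $2^w$ queries of tolerance $2^{-w}$ and outputs at most $\hat K$ features. Suppose it achieves $r(\hat W)\le\epsilon$ with probability at least $2/3$, for every $D\le K$ and every distribution on the unit ball for which some $K$-feature dictionary of Frobenius norm at most $3$ has zero risk. Then*
$$\hat K\ \ge\ \frac K4\log_2\frac1\epsilon-5K.$$

The learner may output any dictionary, and it need not supply an encoder. For fixed $\epsilon$, beating this bound takes $2^{\Omega(K)}$ queries or tolerance $2^{-\Omega(K)}$. The required resources remain superpolynomial in $K/\epsilon$ throughout the range $\epsilon\ge2^{-K^{1/8}}$.

The proof uses the fact that addition modulo $q$ is linear over the reals once the carries are known. A sum of four residues needs two carry bits, however large $q$ is. Hence about $2n$ features generate a sparse linear code of length $n$ over $\mathbb Z_q$. To an SQ learner the code looks like the uniform distribution on $\mathbb Z_q^n$, which needs about $n\log_2q$ features.

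The same idea applies to general polynomial-time algorithms. An *$\epsilon$-factorization algorithm* takes $K$ and a rational matrix $X$ with rows in the unit ball. With probability at least $2/3$, it returns $Z\in\{0,1\}^{N\times\hat K}$ and $W\in\mathbb R^{\hat K\times D}$ such that
$$\frac1{2N}\|X-ZW\|_F^2\le\min_{Z'\in\{0,1\}^{N\times K},\,W'}\frac1{2N}\|X-Z'W'\|_F^2+\epsilon.$$
A learner whose encoder attains its risk bound gives such an algorithm, by sampling from the rows of $X$.

In the *$t$-sparse LPN problem* over $\mathbb Z_q$, we are given a vector $y$ and a matrix $A$ with $M$ columns and at most $t$ nonzero entries per row. We must decide whether $y$ is uniform or $y=Au+\mathbf e$. Here $u$ is uniform, and the entries of $\mathbf e$ are i.i.d., each nonzero with probability equal to the noise rate. The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

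**Theorem 4.** *Fix $t\ge3$ and let $h=\lceil\log_2t\rceil$. Fix a rational $\epsilon<2^{-18h}$ and a prime $q\ge\epsilon^{-1/2}$. Suppose that a randomized polynomial-time $\epsilon$-factorization algorithm uses*
$$\hat K\ \le\ \frac K{2h}\log_2\frac1\epsilon-9K$$
*features for all large $K$. Then $t$-sparse LPN over $\mathbb Z_q$ with noise rate $\epsilon/3$ has polynomial-time tests achieving the following.*

1. *Advantage $\Omega(1/M)$ for every matrix $A$ with $q\lceil b\rceil M$ rows.*
2. *Error probability at most $1/10$ given $O(M^3)$ equations with i.i.d. random $t$-sparse rows.*

The sparse LPN conjecture asserts that, for fixed $t$, $q$ and positive noise rate, no polynomial-time test has constant advantage given $M^{t/2-\Omega(1)}$ random equations. It goes back to (Feige, 2002; Alekhnovich, 2003). See (Applebaum et al., 2017) for cryptographic use over larger fields, and (Bangachev et al., 2024) for low-degree evidence over every $\mathbb Z_q$. Assumptions of this type were applied to improper learning by (Daniely, 2016).

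Under the conjecture with $t=8$, part 2 rules out $\frac K6\log_2(1/\epsilon)-9K$ features, even if the running time depends arbitrarily on $\epsilon$. Part 1 raises the constant to $1/4$ under a different assumption: that for each constant ratio of rows to columns, some distribution of $4$-sparse matrices permits only advantage $o(1/M)$.

### 5.4. Lower Bound on the Sample Size

The last result places no restriction on computation.

**Theorem 5.** *Let $\Lambda\ge1$, $\epsilon\le1/16$ and $D\ge K\lceil\Lambda/\epsilon\rceil$. Suppose an estimator always outputs a dictionary of rank at most $\Lambda K$, and achieves $r(\hat W)\le r_K^*+\epsilon$ with probability at least $2/3$ for every distribution on the unit ball. Then*
$$N\ \ge\ \frac{K}{72\,\epsilon}\cdot\frac{\ln(1/(8\epsilon))}{\ln(33\Lambda)}.$$

The output of Algorithm 1 has rank at most $2K$. For constant $\rho$ and $s=\Theta(K)$, its sample size is therefore optimal up to a constant among estimators of rank $O(K)$. Among all estimators with $O(K\log(1/\epsilon))$ features, it is optimal up to a factor $O(\log\log(1/\epsilon))$.

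## References

Alekhnovich, M. More on average case vs approximation complexity. In *FOCS*, 2003.

Applebaum, B., Damgård, I., Ishai, Y., Nielsen, M., and Zichron, L. Secure arithmetic computation with constant computational overhead. In *CRYPTO*, 2017.

Bangachev, K., Bresler, G., Tiegel, S., and Vaikuntanathan, V. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

Bansal, N. Constructive algorithms for discrepancy minimization. In *FOCS*, 2010.

Blanchard, G., Bousquet, O., and Zwald, L. Statistical properties of kernel principal component analysis. *Machine Learning*, 66, 2007.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

Daniely, A. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

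Feige, U. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

Griffiths, T. L. and Ghahramani, Z. Infinite latent feature models and the Indian buffet process. In *NIPS*, 2005.

Hsu, D., Kakade, S. M., and Zhang, T. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.

Huang, J. and Schultheiss, P. Block quantization of correlated Gaussian random variables. *IEEE Transactions on Communications Systems*, 11, 1963.

Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

Kueng, R. and Tropp, J. A. Binary component decomposition Part II: The asymmetric case. arXiv:1907.13602, 2019.

Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44, 2015. Numbering follows arXiv:1203.5747.

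Lyubarskii, Y. and Vershynin, R. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56, 2010.

Maurer, A. and Pontil, M. K-dimensional coding schemes in Hilbert spaces. *IEEE Transactions on Information Theory*, 56, 2010.

Reiß, M. and Wahl, M. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48, 2020.

Slawski, M., Hein, M., and Lutsik, P. Matrix factorization with binary components. In *NIPS*, 2013.

Spencer, J. Six standard deviations suffice. *Transactions of the AMS*, 289, 1985.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Tung, H.-Y. and Smola, A. J. Spectral methods for Indian buffet process inference. In *NIPS*, 2014.

Velingker, A., Vötsch, M., Woodruff, D. P., and Zhou, S. Fast $(1+\varepsilon)$-approximation algorithms for binary matrix factorization. arXiv:2306.01869, 2023.

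Yao, A. C. Theory and applications of trapdoor functions. In *FOCS*, 1982.

Yen, I. E. H., Lee, W.-C., Chang, S.-E., Suggala, A. S., Lin, S.-D., and Ravikumar, P. Latent Feature Lasso. In *ICML*, 2017.

## 6. Appendix

### 6.1. Comparison of Guarantees

Table 1: Resources for excess risk $\epsilon$ at constant confidence.

| Method | Features | Samples | Polynomial time |
|---|---|---|---|
| Empirical risk minimization (Yen et al., 2017) | $K$ | $\tilde O(DK/\epsilon^2)$ | not known |
| Latent Feature Lasso (Yen et al., 2017) | $O(K/\epsilon)$ | $\tilde O(DK/\epsilon^3)$ | yes |
| PCA with coordinate rounding | $O(K\log(K/\epsilon))$ | $O(K/\epsilon^2)$ | yes |
| Theorem 2 with $s=\Theta(K)$ | $\frac{K+s}2\log_2\frac1\epsilon+O(K)$ | $O(\frac K\epsilon\log\frac1\epsilon)$ | yes |

The first two rows assume a norm bound on the reference dictionary. The second also assumes restricted strong convexity.

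### 6.2. Proof of Theorem 1

Write $L=256m$. The dictionary has $L+1+m\ell_0\le mb/2+C_1m$ features.

**Condition (3).** Let $\psi(a)=\min\{|a|,1\}$, so that $\psi(a)\ge a^2-a^4/4$. For a unit vector $v$, the variable $\langle S_i,v\rangle$ has second moment $1$ and fourth moment at most $3$. Hence $E\psi(\langle S_i,v\rangle)\ge1/4$. Define
$$G=\sup_{\|v\|=1}\sum_{i=1}^L\big(E\psi(\langle S_i,v\rangle)-\psi(\langle S_i,v\rangle)\big).$$
Let $\xi_i$ be independent random signs. Since $\psi$ is $1$-Lipschitz, symmetrization and contraction give
$$EG\le2E\Big\|\sum_i\xi_iS_i\Big\|\le2\sqrt{Lm}=32m.$$
Changing one row changes $G$ by at most $1$. By the bounded differences inequality,
$$\Pr(G>48m)\le\exp(-2(16m)^2/L)=e^{-2m}.$$
Outside this event, $\|Sv\|_1\ge L/4-48m=16m$ for every unit $v$.

**Feasibility of (4).** The convex set $S^T[-1,1]^L$ has support function $v\mapsto\|Sv\|_1$. By (3), it contains the ball of radius $16m$.

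**Rounding.** We use the following result.

**Lemma 1** (Lovett & Meka, 2015, Theorem 4). *Let $a_1,\dots,a_m\in\mathbb R^k$ and $y\in[-1,1]^k$. Let $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le k/16$, and let $0<\delta<0.1$. There is a randomized algorithm, with running time polynomial in $m$, $k$ and $1/\delta$, that with probability at least $0.1$ finds $y'\in[-1,1]^k$ such that $|\langle y'-y,a_j\rangle|\le c_j\|a_j\|$ for all $j$, and $|y_i'|\ge1-\delta$ for at least $k/2$ indices $i$.*

The conclusion can be checked, so we repeat each call until it succeeds. Take $\delta=1/L$, and call coordinate $i$ active if $|y_i|<1-\delta$. When $k$ coordinates are active, apply Lemma 1 to the columns of $S$ restricted to those coordinates, with $c_j=4\sqrt{\ln(16L/k)}$. The hypothesis holds because $m\le L$.

This step at least halves the number of active coordinates. It changes each entry of $S^Ty$ by at most $4\sqrt{k\ln(16L/k)}$, which is increasing in $k\le L$. Once no coordinate is active, rounding to signs changes each entry by at most $L\delta=1$. The total change is at most
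$$1+4\sqrt L\sum_{i\ge0}\sqrt{2^{-i}\ln(16\cdot2^i)}\ \le\ C_0\sqrt m,$$
which proves (5).

By (6), the final squared error is at most $m(2\kappa2^{-\ell_0})^2=C_0^24^{-\ell_0}/64\le\epsilon$. □

### 6.3. Proof of Theorem 2

We first prove a relative deviation bound for all low-rank projectors. Using $e^a-1-a$ to remove the dimension from a matrix moment bound is a device from (Hsu et al., 2012).

**Lemma 2.** *Let $0<\eta\le1$ and $m\le D$. With probability at least $1-\rho/2$, every orthogonal projector $Q$ of rank at most $m$ satisfies*
$$|\operatorname{tr}Q(\hat\Sigma-\Sigma)|\le\eta\operatorname{tr}Q\Sigma+\zeta,\qquad\zeta:=\frac m{\eta N}\ln\Big(2+\frac{8N\eta^2}{m\rho}\Big).\tag{7}$$

*Proof.* Fix $\theta\in\{-\eta,\eta\}$. Since $0\preceq xx^T\preceq I$, convexity gives $e^{\theta xx^T}\preceq I+(e^\theta-1)xx^T$. By operator monotonicity of the logarithm,
$$\log Ee^{\theta xx^T}\preceq(e^\theta-1)\Sigma\preceq(\theta+\eta^2)\Sigma.$$
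Lemma 3.4 of (Tropp, 2012) states that independent random symmetric matrices $H_i$ satisfy
$$E\operatorname{tr}\exp\Big(\sum_iH_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log Ee^{H_i}\Big).$$
Apply it to the matrices $\theta x_ix_i^T$ together with the constant matrix $-N(\theta+\eta^2)\Sigma$. Their sum is
$$Y=N\big(\theta(\hat\Sigma-\Sigma)-\eta^2\Sigma\big),$$
and monotonicity of the trace exponential gives $E\operatorname{tr}e^Y\le D$.

The function $f(a)=e^a-1-a$ is nonnegative and convex, with $f(0)=0$. We have
$$E\operatorname{tr}f(Y)\le-E\operatorname{tr}Y=N\eta^2\operatorname{tr}\Sigma\le N\eta^2.$$
By Markov's inequality, with probability at least $1-\rho/2$ we have $\operatorname{tr}f(Y)\le4N\eta^2/\rho$ for both signs of $\theta$.

Let $\bar a$ be the average of the positive parts of the $m$ largest eigenvalues of $Y$. Then $\operatorname{tr}QY\le m\bar a$ for every $Q$ in the statement. Jensen's inequality gives $mf(\bar a)\le\operatorname{tr}f(Y)$. Since $f(a)\ge e^a/2-1$, it follows that $\bar a\le\ln(2+8N\eta^2/(m\rho))$. Dividing $\operatorname{tr}QY\le m\bar a$ by $N\eta$ proves (7). □

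The next lemma shows that the spare directions cancel the multiplicative term in (7).

**Lemma 3.** *Let $m=K+s\le D$ and $\eta=s/(2K+s)$. Let $P$ be a leading rank-$K$ projector of $\Sigma$, and $\hat P$ a leading rank-$m$ projector of $\hat\Sigma$. If (7) holds, then*
$$\operatorname{tr}\Sigma(P-\hat P)\le\frac{2\zeta}{1-\eta^2}.$$

*Proof.* Let $\Pi$ project onto the sum of the ranges of $P$ and $\hat P$. Then $Q_1=\Pi-\hat P$ and $Q_2=\Pi-P$ are orthogonal projectors, of ranks at most $K$ and $m$ respectively, and $P-\hat P=Q_1-Q_2$.

Write $a_i=\operatorname{tr}\hat\Sigma Q_i$, and let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat\Sigma$. The range of $Q_1$ is orthogonal to that of $\hat P$, so $a_1\le K\hat\lambda_m$. Also $\operatorname{tr}\hat\Sigma P\le\sum_{i\le K}\hat\lambda_i$. Therefore
$$a_2-a_1=\operatorname{tr}\hat\Sigma(\hat P-P)\ge\sum_{i=K+1}^m\hat\lambda_i\ge s\hat\lambda_m\ge\frac sKa_1.$$
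Since $1+s/K=(1+\eta)/(1-\eta)$, this says $a_2/(1+\eta)\ge a_1/(1-\eta)$. Applying (7) to $Q_1$ and $Q_2$ gives
$$\operatorname{tr}\Sigma(Q_1-Q_2)\le\frac{a_1+\zeta}{1-\eta}-\frac{a_2-\zeta}{1+\eta}\le\frac{2\zeta}{1-\eta^2}.\qquad\square$$

*Proof of Theorem 2.* The feature count and running time follow from Theorem 1 and Section 4. Step 2 produces a matrix satisfying (3) with probability at least $1-\rho/2$. On that event, with $\hat P=UU^T$, the encoder satisfies
$$\|x-\hat W^Tz\|^2=\|(I-\hat P)x\|^2+\|U^Tx-B^Tz\|^2\le\|(I-\hat P)x\|^2+\epsilon\tag{8}$$
for every $x$ in the unit ball. If $m=D$, then $\hat P=I$ and we are done.

Otherwise $m=K+s$. Take $\eta=s/(2K+s)\in[s/(3K),1/3]$ and put $a=\eta N/m$. Then
$$a\ge\frac{sN}{6K^2}\ge\frac C{6\epsilon}\ln\frac1{\epsilon\rho},\qquad\zeta\le\frac{\ln(2+3a/\rho)}a.$$
The last expression decreases in $a$, so it is at most $\epsilon/3$ when $C$ is a large enough absolute constant. By Lemmas 2 and 3, with probability at least $1-\rho/2$,
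$$E\|(I-\hat P)x\|^2=\sum_{i>K}\lambda_i+\operatorname{tr}\Sigma(P-\hat P)\le\sum_{i>K}\lambda_i+\epsilon.$$
Take expectations in (8), divide by two, and use (2). □

### 6.4. Proof of Theorem 3

In this section and the next, we identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. We map $y\in\mathbb Z_q^n$ into the unit ball by
$$x(y)=\frac y{q\nu},\qquad\nu=\lceil\sqrt n\rceil\le2\sqrt n.$$

**Lemma 4.** *Let $y$ be uniform on $\{0,\dots,q-1\}^d$, let $c\in\mathbb R^d$, and let $\delta\ge1/q$. Then $\Pr(\|y/q-c\|^2\le\delta^2d)\le(8\delta)^d$.*

*Proof.* The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Hence
$$E\exp\big(-(y_i/q-c_i)^2/\delta^2\big)\le1/q+\sqrt\pi\,\delta.$$
By independence and Markov's inequality, the probability is at most $(e(1+\sqrt\pi)\delta)^d\le(8\delta)^d$. □

We next construct a random sparse matrix for which no fixed vector is likely to be a parity check. The first part of the proof is the usual expansion estimate for sparse random matrices.

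**Lemma 5.** *Let $q\ge2$, $M\le n$ and $1\le w\le M^3/(2^{14}n^2)$ be integers. There is a distribution on matrices $A\in\{0,1\}^{n\times3M}$ with three ones per row such that, for every nonzero $\xi\in\mathbb Z_q^n$,*
$$\Pr(A^T\xi=0\bmod q)\le2^{-15w}.$$

*Proof.* The hypotheses give $8w/M\le2^{-11}$. Throw $k\le w$ balls independently into $M$ bins, and fix a set $H$ of at most $k$ bins. We claim that
$$\Pr(\text{no bin outside }H\text{ has exactly one ball})\le(8k/M)^{k/2}.\tag{9}$$
On this event, at most $k/2$ balls are the first to enter a bin outside $H$. So at least $k/2$ balls land in $H$ or in an already occupied bin. Each ball does so with conditional probability at most $2k/M$. A union bound over at most $2^k$ sets of balls proves (9).

Divide the columns into three groups of size $M$. Each row independently places a one at a uniform position in each group. Let $\mathcal G$ be the event that, for every nonempty set of at most $w$ rows, some column has exactly one nonzero entry in those rows. Single rows always have this property. By (9) with $H=\emptyset$,
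$$\Pr(\mathcal G^c)\le\sum_{k=2}^w\Big(\frac{en}k\Big)^k\Big(\frac{8k}M\Big)^{3k/2}\le\sum_{k=2}^w\Big(\frac{64n\sqrt k}{M^{3/2}}\Big)^k\le\sum_{k\ge2}2^{-k}=\frac12.$$
We use the law of $A$ conditioned on $\mathcal G$. Under it, $A^T\xi\ne0$ whenever $\xi$ has between $1$ and $w$ nonzero entries.

Now let $\xi$ have more than $w$ nonzero entries. Choose $w$ rows in its support, and work under the unconditioned law with all other rows fixed. In each group, let $H$ be the set of columns where the fixed rows make a nonzero contribution to $A^T\xi$ modulo $q$. If $A^T\xi=0$, then $|H|\le w$, and no column of the group outside $H$ is hit by exactly one chosen row. By (9) and independence of the groups, this has probability at most $(8w/M)^{3w/2}\le2^{-16w}$. Conditioning on $\mathcal G$ at most doubles this bound. □

*Proof of Theorem 3.* The claim is trivial for $b\le20$, so assume $b>20$. Set
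$$\ell=\lceil b/2\rceil,\qquad q=2^\ell,\qquad M=\lfloor K/\ell^2\rfloor,\qquad n=\lfloor(K-1-3M\ell)/2\rfloor.$$
Since $K\ge2^{15}b^6$, we have
$$\frac K{2b^2}\le M\le n\le\frac K2,\qquad n\ge\frac K2-\frac{3K}{2\ell}-1.\tag{10}$$
In particular, $w\le M^3/(2^{14}n^2)$.

Draw $A$ as in Lemma 5, and independently draw $\theta$ uniformly from $\mathbb Z_q^n$. Let $\mathcal P_{A,\theta}$ be the law of $x(y)\in\mathbb R^n$, where $y=\theta+Au\bmod q$ and $u$ is uniform on $\mathbb Z_q^{3M}$. Let $\mathcal P_0$ be the law of $x(y)$ for uniform $y$.

**Each $\mathcal P_{A,\theta}$ is a noiseless LFM.** Over the integers, $y=\theta+Au-qc$ with $c\in\{0,1,2,3\}^n$. Expand $u$ and $c$ in binary. This writes $y$ as a subset sum of
$$\theta,\qquad2^lA_{:,j}\quad(j\le3M,\ 0\le l<\ell),\qquad-qe_i,\ -2qe_i\quad(i\le n).$$
There are $1+3M\ell+2n\le K$ such vectors. Their squared norms sum to at most $nq^2+nq^2+5nq^2$. Dividing by $q\nu$, and padding with a zero feature if needed, gives a $K$-feature dictionary with zero risk and Frobenius norm at most $\sqrt7<3$.

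**Queries are uninformative.** We use a Fourier second moment argument in the manner of (Blum et al., 1994). For a query $\phi$, write
$$\phi(x(y))=\sum_{\xi\in\mathbb Z_q^n}\hat\phi(\xi)\,\omega^{\langle\xi,y\rangle},\qquad\omega=e^{2\pi i/q}.$$
Averaging over $u$ gives
$$\Delta_\phi:=E_{\mathcal P_{A,\theta}}\phi-E_{\mathcal P_0}\phi=\sum_{\xi\ne0:\ A^T\xi=0}\hat\phi(\xi)\,\omega^{\langle\xi,\theta\rangle}.$$
By orthogonality of the characters in $\theta$, Lemma 5 and Parseval's identity,
$$E_{A,\theta}|\Delta_\phi|^2=\sum_{\xi\ne0}|\hat\phi(\xi)|^2\Pr(A^T\xi=0)\le2^{-15w}.$$
Thus $\Pr(|\Delta_\phi|>2^{-w})\le2^{-13w}$.

Let the oracle answer $E_{\mathcal P_0}\phi$ whenever that answer is valid, and the true mean otherwise. Fix the algorithm's random bits, and consider its run when every answer is $E_{\mathcal P_0}\phi$. The queries and the output $W_0$ of this run do not depend on $(A,\theta)$. By a union bound over its at most $2^w$ queries, the actual run on $\mathcal P_{A,\theta}$ is the same, except with probability $2^{-12w}$.

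**A small fixed dictionary fails.** Let $F$ be the set of points within squared distance $4\epsilon$ of some subset sum of $W_0$. If $\|x(y)-c\|^2\le4\epsilon$, then $\|y/q-\nu c\|^2\le16\epsilon n$. Lemma 4 with $\delta=4\sqrt\epsilon\ge1/q$ therefore gives
$$\mathcal P_0(F)\le2^{\hat K}(32\sqrt\epsilon)^n=2^{\hat K-n(b/2-5)}.$$
If $W_0$ has risk at most $\epsilon$ under $\mathcal P_{A,\theta}$, then $\mathcal P_{A,\theta}(F)\ge1/2$ by Markov's inequality. Since $\theta$ is uniform, $E_{A,\theta}\mathcal P_{A,\theta}(F)=\mathcal P_0(F)$. So $W_0$ succeeds with probability at most $2\mathcal P_0(F)$.

Averaging over the algorithm's random bits, we obtain
$$\tfrac23\le2^{-12w}+2^{1+\hat K-n(b/2-5)}.$$
Hence $\hat K\ge n(b/2-5)-2$. By (10) and $b\le2\ell$,
$$\hat K\ge\frac{Kb}4-\frac{3K}2-\frac b2-\frac{5K}2-2\ge\frac{Kb}4-5K.\qquad\square$$

### 6.5. Proof of Theorem 4

The proof follows the principle that an efficient compressor distinguishes a source from a uniform one (Yao, 1982). Let $A\in\mathbb Z_q^{n\times M}$ be any $t$-sparse matrix with $n=q\lceil b\rceil M$. Set
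$$K=hn+qM,\qquad K_1=\lfloor n(b/2-8)\rfloor,\qquad\delta=4\sqrt\epsilon,\qquad N=\lceil K_1\log_2(3/\delta)\rceil.$$
The numbers $n$, $K$ and $N$ are all $\Theta(M)$. Since $qMb\le n\le K$,
$$\hat K\le\frac{Kb}{2h}-9K\le\frac{nb}2+n-9n,$$
so $\hat K\le K_1$.

Define a test on matrices $Y\in\mathbb Z_q^{N\times n}$ as follows. Run the factorization algorithm on $X=Y/(q\nu)$ with parameter $K$. Accept if it returns at most $K_1$ features and $\|X-ZW\|_F^2\le4\epsilon N$.

**Noisy codewords are accepted.** Consider the $K$ integer vectors
$$(aA_{:,j}\bmod q)\quad(j\le M,\ a\in\mathbb Z_q),\qquad-q2^le_i\quad(i\le n,\ 0\le l<h).$$
Given $u$, select the vector with $a=u_j$ for each $j$. Each coordinate of their sum is a sum of at most $t$ residues, so its carry is at most $t-1\le2^h-1$. Vectors of the second kind subtract these carries. Hence $Au\bmod q$ is a subset sum for every $u$.

Suppose the rows of $Y$ are independent copies of $Au+\mathbf e$. Scale the vectors above by $1/(q\nu)$, and represent each row by its noiseless codeword. A corrupted coordinate adds at most $1/(2n)$ to the loss of its row, so the expected average loss is at most $\epsilon/6$. With probability at least $5/6$, the optimal $K$-feature loss is then at most $\epsilon$. The test accepts with probability at least $\frac56\cdot\frac23=\frac59$.

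**Uniform matrices are rejected.** Let $Y$ be uniform. After padding $Z$ with zero columns, acceptance implies that $Y/q$ is within Frobenius distance $\delta\sqrt{Nn}$ of one of the $2^{NK_1}$ subspaces
$$V_Z=\{ZW:W\in\mathbb R^{K_1\times n}\},\qquad Z\in\{0,1\}^{N\times K_1}.$$
Each has dimension at most $K_1n$. The projection of $Y/q$ onto $V_Z$ has norm at most $\sqrt{Nn}$. The ball of that radius in $V_Z$ has a $\delta\sqrt{Nn}$-net of size at most $(3/\delta)^{K_1n}\le2^{Nn}$.

On acceptance, $Y/q$ is therefore within $2\delta\sqrt{Nn}$ of a net point. By Lemma 4 and a union bound, the acceptance probability is at most
$$2^{NK_1}\,2^{Nn}\,(16\delta)^{Nn}=2^{N(K_1+7n-nb/2)}\le2^{-Nn}\le\tfrac1{18}.$$
The two acceptance probabilities thus differ by at least $1/2$, for every $A$.

**Part 1.** Given $(A,y)$, choose $j\in\{1,\dots,N\}$ uniformly. Fill the rows of $Y$ before row $j$ with fresh noisy codewords, put $y$ in row $j$, and fill the later rows uniformly. Let $T(A,y)\in\{0,1\}$ indicate that the test accepts $Y$. The differences between consecutive hybrids telescope, so for every $A$,
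$$E\,T(A,Au+\mathbf e)-E\,T(A,y_{\rm unif})\ge\frac1{2N}=\Omega(1/M).\tag{11}$$

**Part 2.** Split $Jn$ random equations into $J$ blocks $(A_i,y_i)$ of $n$ equations each. Set $y_i'=y_i+A_iu_i$, with independent uniform $u_i$. In the noisy codeword case, the blocks now have independent uniform secrets and independent noise. In the uniform case, they remain independent and uniform.

Draw fresh uniform vectors $y_i''$. The variables $T(A_i,y_i')-T(A_i,y_i'')$ are independent and lie in $[-1,1]$. Their mean is at least $1/(2N)$ in the first case, by (11), and zero in the second. By Hoeffding's inequality, comparing their average with $1/(4N)$ has error at most $1/10$ for some $J=O(N^2)$. This uses $Jn=O(M^3)$ equations. □

### 6.6. Proof of Theorem 5

Let $\alpha=8\epsilon\le1/2$ and $J=\lceil\Lambda/\epsilon\rceil$. Index $KJ$ standard basis vectors as $e_{g,j}$, with $g\le K$ and $j\le J$. Draw $j_1,\dots,j_K$ independently and uniformly from $\{1,\dots,J\}$. Let $x=e_{g,j}$ with probability
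$$p_{g,j}=\frac1K\Big(\frac{1-\alpha}J+\alpha\,\mathbf 1[j=j_g]\Big).$$
The features $e_{g,j_g}$ show that $r_K^*\le(1-\alpha)/2$.

Let $\Pi$ project onto the row space of $\hat W$, and put $\pi_{g,j}=\|\Pi e_{g,j}\|^2\in[0,1]$. Then $\sum_{g,j}\pi_{g,j}\le\Lambda K$. Moreover $r(\hat W)\ge(1-V)/2$, where
$$V=\sum_{g,j}p_{g,j}\pi_{g,j}\le\epsilon+\frac\alpha K\sum_g\pi_{g,j_g}.\tag{12}$$
Success therefore requires $V\ge\alpha-2\epsilon=6\epsilon$.

Let $n_{g,j}$ count the samples equal to $e_{g,j}$. Given the sample and the estimator's random bits, the posterior probability of $j_g=j$ is
$$\frac{a^{n_{g,j}}}{\sum_{j'}a^{n_{g,j'}}}\le\frac{a^{n_{g,j}}}J,\qquad a=1+\frac{\alpha J}{1-\alpha}\le33\Lambda.$$
Put $T=\ln(1/\alpha)/\ln(33\Lambda)$. If $n_{g,j}\le T$, this posterior probability is at most $1/(\alpha J)$. Also $E\,n_{g,j_g}\le N(\alpha+1/J)/K\le9\epsilon N/K$. Splitting according to whether $n_{g,j_g}\le T$, we get
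$$E\sum_g\pi_{g,j_g}\le\frac{\Lambda K}{\alpha J}+\sum_g\Pr(n_{g,j_g}>T)\le\frac K8+\frac{9\epsilon N}T.$$

If $N\le KT/(72\epsilon)$, the right side is at most $K/4$, and (12) gives $EV\le3\epsilon$. By Markov's inequality, the success probability averaged over $j_1,\dots,j_K$ is then at most $1/2$. This contradicts the assumed success probability of $2/3$. □
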